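\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}

\title{Variable selection for $k$-means without exhaustive search:\\
approximation schemes and statistical query lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oracle inequalities for sparse $k$-means concern the global minimizer of a non-convex criterion. We study what can be achieved with limited computation, for distributions on $[-1,1]^d$ and a fixed number $k$ of code points. If an unknown set of $s$ variables is independent of the remaining ones, we show how to come within $\varepsilon s$ of the best distortion available on this set, in time $f(\varepsilon)\,d^{O(1/\sqrt{\varepsilon})}$ and from $e^{O(1/\sqrt\varepsilon)}\log d$ observations. A constant error then costs $f(s)\,d^{O(\sqrt s)}$ operations, whereas exhaustive search visits about $d^s$ supports. For arbitrary distributions, a second algorithm comes within $\varepsilon s$ of the best $s$-sparse codebook in time $f(\varepsilon)\,d^{O(1/\varepsilon)}$, from $O(\varepsilon^{-2}\log d)$ observations. We also determine the minimax error of procedures that make $d^t$ statistical queries with tolerance $\tau$. It is of order $s/(t\min\{t,\log(1/\tau)\})$, provided that $C_k\le t\le s/C_k$, $d\ge 64s^2$ and $d^{-t}\le\tau\le t^{-30k}$. The lower bound holds under the independence assumption, so no statistical query procedure improves on the exponent $1/\sqrt\varepsilon$. For $k=2$ it holds for distributions that satisfy the margin condition and have a unique, sparse optimal codebook.
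\end{abstract}

\section{Introduction}

Let $P$ be a distribution on $[-1,1]^d$. A codebook is a family $\cb=(c_1,\dots,c_k)$ of points of $\R^d$, and its distortion is
\[
R(\cb)=P\min_{j\le k}\|x-c_j\|^2,
\]
where $Ph$ is the integral of $h$ with respect to $P$. The aim of $k$-means is to find a codebook of small distortion from an independent sample $X_1,\dots,X_n$ drawn from $P$. When $d$ is much larger than $n$, one looks for an $s$-sparse codebook, that is, one whose code points all vanish outside a common set of $s$ variables.

Levrard \cite{Lev18} proved that this is statistically feasible without any mixture model. The Lasso $k$-means codebook, a version of the proposal of \cite{SWF}, competes with every $s$-sparse codebook up to an error of order $s/\sqrt n$, for fixed $k$ and up to logarithmic factors in $d$ and $n$. This codebook is the global minimizer of a non-convex criterion. It is computed in practice by a variant of Lloyd's algorithm, and \cite{Lev18} leaves open how this algorithm should be initialized. The same gap between the estimator and its implementation is present for the other versions of sparse $k$-means \cite{WT,Chang,AP,ZLX,RZ,KL}.

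For fixed $k$, two enumerations give an error $\varepsilon s$. One may try all supports, of which there are about $d^s$. One may also try all partitions of a sample of size $O(\varepsilon^{-2}\log d)$, of which there are $d^{O(1/\varepsilon^2)}$. We know of no better distribution-free guarantee. Approximation schemes for ordinary $k$-means \cite{KSS} and feature selection by sampling \cite{BZMD,CEMMP} have an error proportional to the total distortion, which is typically of order $d$ here. The parameterized algorithm of \cite{BFGS} concerns categorical data with a small total cost. Much more is known for sparse Gaussian mixtures, for which there are efficient procedures \cite{ASW,JW,LWB} and computational lower bounds \cite{FLWY,BB,LWB}. These procedures rely on the mixture model, under which the relevant variables can be seen in marginals of small dimension.

This paper studies the cost of the distribution-free problem. For fixed $k$, the results are as follows.
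\begin{itemize}
\item If a set of $s$ variables is independent of the others, the best codebook on this set can be matched up to $\varepsilon s$ in time $f(\varepsilon)d^{O(1/\sqrt\varepsilon)}$, from $e^{O(1/\sqrt\varepsilon)}\log d$ observations (Theorem \ref{thm:main}). The dependence within each of the two groups is arbitrary. For a constant error, the exponent of $d$ drops from $s$ to $O(\sqrt s)$.
\item For every $P$, one Lloyd step from each of $f(\varepsilon)d^{O(1/\varepsilon)}$ explicit initializations comes within $\varepsilon s$ of the best $s$-sparse codebook, up to the usual statistical error (Theorem \ref{thm:seeds}).
\item A procedure that sees $P$ through $d^t$ adaptively chosen averages, each accurate to $\tau$, has minimax error of order
\[
\frac{s}{t\,\min\{t,\log(1/\tau)\}},
\]
for $C_k\le t\le s/C_k$, $d\ge64s^2$ and $d^{-t}\le\tau\le t^{-30k}$ (Theorems \ref{thm:lower} and \ref{thm:minimax}). For $k=2$, the lower bound holds under the uniqueness and margin assumptions of \cite{Lev18}.
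\end{itemize}
The lower bounds are unconditional, but they apply only to the statistical query model of \cite{Kearns}. The functions $f$ are very large, so the algorithms serve to identify the exponent of $d$ and are not meant as practical tools.

Several of the techniques have precedents. Enumerating small sets of variables is the method of exhaustive sampling \cite{AKK}, used for sparse principal components in \cite{DKWB}. Smoothing by a kernel with compactly supported Fourier transform is a standard way to exploit limited independence \cite{DKN}. Lemma \ref{lem:poisson} is a multivariate counterpart of an estimate of \cite{VKVK}, where a mixture of binomial distributions with $t$ trials is learned at the Wasserstein rate $(t\min\{t,\log n\})^{-1/2}$. The lower bound plants a periodic structure in a hidden sparse direction, as in \cite{DKS,BRST,GVV}, and uses the correlation argument of \cite{FGRVX}. Two further ingredients are specific to quantization. First, a random translation of the codebook smooths the loss at a price that is quadratic in the size of the translation. This is the source of the square root. Second, in the lower bound the planted codebook must beat all others, including the dense ones, by a quantity that vanishes as $t$ grows. This calls for a bounded noise none of whose projections is better quantized, near its center, than a Gaussian variable.

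Section \ref{sec:notation} contains the notation, the assumption and a comparison principle. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. An auxiliary lemma is proved in the Appendix.

\section{Notation}\label{sec:notation}

Throughout, $k\ge2$ and $1\le s\le d$. The letter $C$ denotes absolute constants, $C_k$ denotes constants depending only on $k$, and $f$ denotes functions of the indicated arguments only. All of them may change from line to line. Running times count arithmetic operations on real numbers, including comparisons and rounding. Diagonalizing a symmetric $d\times d$ matrix counts as $O(d^3)$ operations.

The $p$-th coordinate of $x$ is $x^{(p)}$, the restriction of $x$ to a set $S$ of variables is $x_S$, and $P_n$ is the empirical distribution. The support $S(\cb)$ is the set of variables on which some code point is nonzero. Put
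\[
R^*(S)=\min_{S(\cb)\subset S}R(\cb),\qquad \ell_s(\cb)=R(\cb)-\min_{|S|\le s}R^*(S).
\]
If some optimal codebook is $s$-sparse, then $\ell_s$ is the usual excess distortion. It is convenient to work with the gain over the zero codebook. Let
\[
g_j(x)=2\ip{c_j}{x}-\|c_j\|^2,\qquad g(\cb,x)=\max_{j\le k}g_j(x),\qquad
G_P(\cb)=Pg(\cb,\cdot)=P\|x\|^2-R(\cb),
\]
and $G_P(S)=\max_{S(\cb)\subset S}G_P(\cb)$. This maximum is attained with code points in $[-1,1]^d$, since projection on the cube does not increase the distortion.

A labeling is a random variable $J\in\{1,\dots,k\}$ defined jointly with $X\sim P$. Set $b_p(J)=\E(\E[X^{(p)}|J])^2\in[0,1]$. If $S(\cb)\subset S$, then
\begin{equation}\label{eq:bcss}
\E g_J(X)\le\sum_{p\in S}b_p(J),
\end{equation}
with equality when the code points are the cluster means restricted to $S$. Hence $G_P(S)=\max_J\sum_{p\in S}b_p(J)$. Given a labeling of the sample, the \emph{sparse Lloyd step} computes the empirical values $\hat b_p(J)$, selects the $s$ variables with the largest ones, and returns the cluster means restricted to these variables (zero for an empty cluster). This is the update used in \cite{Chang,AP,ZLX}. The empirical gain of its output is at least the sum of the $s$ largest $\hat b_p(J)$.

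We use one statistical result. Let $\Delta_n$ be the supremum of $|G_P(\cb)-G_{P_n}(\cb)|$ over the $s$-sparse codebooks with code points in the cube. For $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:dev}
\Delta_n\le Cks\sqrt{\frac{\log(kd)+x}{n}}.
\end{equation}
This is the bound on $Z_r(\mathbf 0)$ in the Appendix of \cite{Lev18}, with unit weights and $r=\sqrt k\,s$.

Our first algorithm requires the following assumption.

\begin{ass}\label{ass:ind}
There is a set $S^*$ with $|S^*|\le s$ such that $X_{S^*}$ and $X_{(S^*)^c}$ are independent.
\end{ass}

The set $S^*$ is unknown, and is thought of as the set of relevant variables. Independence of the irrelevant variables is a common modeling assumption in sparse clustering. We require no cluster separation, no uniqueness of the optimal codebook, and no independence inside $S^*$ or inside its complement.

A \emph{statistical query procedure} with tolerance $\tau$ successively chooses measurable functions $h:[-1,1]^d\to[-1,1]$. For each of them it receives an arbitrary number within $\tau$ of $Ph$, called an admissible answer. It then returns a codebook, which need not be sparse. It may be adaptive and randomized, and only the number of queries is limited. Lloyd steps, gradient steps and screening statistics are computed from averages of this kind.

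We finally introduce the averages used by our procedures. Fix an integer $t\ge2$ and a real number $m$ such that
\begin{equation}\label{eq:tm}
30k\log t\le m\le t,
\end{equation}
and let $\theta=\sqrt{m/t}$. A \emph{word} is a sequence $w=((\sigma_1,p_1),\dots,(\sigma_j,p_j))$ of length $j\le t$, with $\sigma_l=\pm1$ and $p_l\in\{1,\dots,d\}$. There are at most $2(2d)^t$ words. Define
\[
\chi_w(x)=\prod_{l\le j}\frac{1+i\theta\sigma_lx^{(p_l)}}{\sqrt{1+\theta^2}},
\]
so that $|\chi_w|\le1$ on the cube. We write $\cb+H$ for the codebook $(c_1+H,\dots,c_k+H)$.

\begin{prop}\label{prop:compare}
Assume \eqref{eq:tm}, and let $\varepsilon_0=2^{10}k^2/(tm)$. Let $P$ and $Q$ be distributions on $[-1,1]^d$ with $|P\chi_w-Q\chi_w|\le e^{-m/3}$ for every word $w$. Let $\cb$ have code points in the cube and support in $S$. There is a random vector $H$ supported in $S$, whose law does not depend on $P$ or $Q$, such that
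\[
\E G_P(\cb+H)\ge G_Q(\cb)-\varepsilon_0|S|.
\]
In particular, $|G_P(S)-G_Q(S)|\le\varepsilon_0|S|$ for every $S$.
\end{prop}

\section{Results}\label{sec:results}

\subsection{A square-root exponent under independence}

\begin{thm}\label{thm:main}
Assume \eqref{eq:tm} and $n\ge e^m\log(2d)$. There is a deterministic algorithm which, given the sample and $(k,s,t,m)$, returns an $s$-sparse codebook $\hat\cb$ in $f(k,t)\,n\,d^{t+1}$ operations. If $P$ satisfies Assumption \ref{ass:ind}, then with probability at least $1-1/d$,
\[
R(\hat\cb)-R^*(S^*)\le C\,\frac{k^2s}{tm}.
\]
\end{thm}

Neither the sample size nor the bound on the running time depends on $s$. The algorithm first groups the variables into classes that look independent to the functions $\chi_w$. These classes need not be independent, and $S^*$ may be split into many of them. Proposition \ref{prop:compare} shows that they can nevertheless be treated as independent. Similar classes then become interchangeable, and only a bounded number of them have to be examined.

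\begin{cor}\label{cor:sqrt}
Suppose that Assumption \ref{ass:ind} holds and that $S^*$ contains the support of an optimal codebook $\cb^*$. For $0<\delta\le s$, let $t=\lceil Ck(\sqrt{s/\delta}+\log k)\rceil$, with $C$ large enough. From $\lceil e^t\log(2d)\rceil$ observations, and in $f(k,t)\,d^{t+2}$ operations, one can compute an $s$-sparse codebook such that $R(\hat\cb)-R(\cb^*)\le\delta$ with probability at least $1-1/d$.

On this event $S(\hat\cb)=S^*$, provided that every $s$-sparse codebook with another support has excess distortion larger than $\delta$.
\end{cor}

This is Theorem \ref{thm:main} with $m=t$. For fixed $k$ and $\delta$, the exponent of $d$ is of order $\sqrt s$.

\subsection{Initializing Lloyd's algorithm for an arbitrary distribution}

For an integer $t\ge1$, let $\mathcal J_t$ be the set of labelings
\[
J(x)=\argmax_{j\le k}\Big(\frac2t\sum_{l=1}^t\alpha_{jl}\,x^{(p_l)}-\beta_j\Big),
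\]
where $p_1,\dots,p_t\in\{1,\dots,d\}$, and $\alpha_{jl}\in[-k,k]$ and $\beta_j\in[0,1]$ are multiples of $1/t$. Ties go to the smallest index. This set does not depend on the data, and $|\mathcal J_t|\le(2kt+1)^{k(t+1)}d^t$.

\begin{thm}\label{thm:seeds}
Perform one sparse Lloyd step from every labeling in $\mathcal J_t$, and let $\hat\cb$ be the output with the smallest empirical distortion. For every $P$ on $[-1,1]^d$ and $x>0$, with probability at least $1-e^{-x}$,
\[
\ell_s(\hat\cb)\le\frac{27k^2s}{t}+Cks\sqrt{\frac{\log(kd)+x}{n}}.
\]
\end{thm}

The second term is the slow rate of \cite{Lev18}, and the first is the price of computation. Sampling $t$ variables perturbs the scores $g_j$ by about $s/\sqrt t$. The smaller error $s/t$ is what a margin condition would give. No such condition is needed, because the best sparse codebook cannot be improved by a translation.

\subsection{The minimax rate for statistical query procedures}

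Recall the margin condition of \cite{Lev15,Lev18}. Let $p(x)$ be the largest mass, over the optimal codebooks, of the $x$-neighborhood of the boundaries between Voronoi cells. The condition asks that $p(x)\le c_0(P)x$ for small $x$, with a specific constant $c_0(P)>0$.

\begin{thm}\label{thm:lower}
For every $k\ge2$ there is a constant $C_k$ with the following property. Let $t\ge1$ be an integer, $s\ge C_kt$, $d\ge64s^2$ and $d^{-t}\le\tau\le1/2$. For every procedure making at most $d^t$ queries with tolerance $\tau$, there are a distribution $P$ on $[-1,1]^d$ satisfying Assumption \ref{ass:ind} and admissible answers such that, with probability at least $1/2$,
\[
R(\hat\cb)-R^*(S^*)\ge\frac{s}{C_k\,t\min\{t,\log(1/\tau)\}}.
\]
For $k=2$, the distribution can be chosen centered, with a unique optimal codebook up to relabeling, whose support is $S^*$, and with $p(x)=O(x^3)$ as $x\to0$. It then satisfies the margin condition.
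\end{thm}

Fix $k$ and let $d\ge64s^2$. For small $\varepsilon\ge C_k/s^2$, an error $\varepsilon s$ requires $d^{\Omega(1/\sqrt\varepsilon)}$ queries or a tolerance $d^{-\Omega(1/\sqrt\varepsilon)}$. This is the exponent of Corollary \ref{cor:sqrt}. At the end of this range, an error $1/(C_ks)$ requires $d^{\Omega(s)}$ queries or a tolerance $d^{-\Omega(s)}$, although $O(s^4\log d)$ observations suffice by \eqref{eq:dev}. Thus the slow rate of \cite{Lev18} cannot be reached with a number of queries and an inverse tolerance bounded by a fixed power of $d$. Note that the radius in the margin condition depends on $s$ and $d$ in our examples.

\begin{thm}\label{thm:minimax}
Let $t$ be an integer with $C_k\le t\le s/C_k$, and let $d\ge64s^2$ and $d^{-t}\le\tau\le t^{-30k}$. Then
\[
\frac{s}{C_k\,t\min\{t,\log(1/\tau)\}}\le\inf_{\hat\cb}\sup\E\max\{\ell_s(\hat\cb),0\}\le\frac{Ck^2s}{t\min\{t,\log(1/\tau)\}}.
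\]
The infimum is over the procedures making at most $d^t$ queries with tolerance $\tau$. The supremum is over all distributions on $[-1,1]^d$ and all admissible answers. The upper bound is attained with non-adaptive queries and an $s$-sparse output.
\end{thm}

A sample of size $n$ gives $d^t$ prescribed averages with accuracy of order $\sqrt{t\log(d)/n}$. With this value of $\tau$, Theorem \ref{thm:main} attains the rate of Theorem \ref{thm:minimax} in actual running time, under Assumption \ref{ass:ind}. When $\tau$ is a negative power of $t$, Theorem \ref{thm:seeds} attains it for all $P$, up to a factor $\log t$. The upper bound of Theorem \ref{thm:minimax} needs no independence, but it only counts queries. We do not know whether the running time of Corollary \ref{cor:sqrt} can be achieved without Assumption \ref{ass:ind}.

\section{Proofs}\label{sec:proofs}

We use twice the identity $g(\cb+H,x)=g(\cb,x-H)+2\ip Hx-\|H\|^2$. For a centered, square integrable random vector $H$, it gives
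\begin{equation}\label{eq:shift}
\E G_P(\cb+H)=\E\, Pg(\cb,\cdot-H)-\E\|H\|^2.
\end{equation}

\subsection{Proof of Proposition \ref{prop:compare}}

Let $L=\sqrt{tm}/8$. Condition \eqref{eq:tm} gives $12k^2\le L^2\le t^2$ and $3e^{-m/4}\le L^{-3k-4}$.

\begin{lem}\label{lem:poisson}
If $\|\xi\|_1\le L$, then $|(P-Q)e^{i\ip\xi x}|\le3e^{-m/4}$.
\end{lem}

\begin{proof}
The vector $\xi/L$ lies in the convex hull of the signed basis vectors $\pm e_p$. Let $(\sigma_l,p_l)$ be independent and identically distributed, with $\E\sigma_le_{p_l}=\xi/L$. Let $N$ be an independent Poisson variable with mean $\nu=t/8$. Since $\nu\theta=L$,
\[
\E\prod_{l\le N}\big(1+i\theta\sigma_lx^{(p_l)}\big)=\E\big(1+i\theta\ip\xi x/L\big)^N=e^{i\ip\xi x}.
\]
If $N\le t$, the product equals $(1+\theta^2)^{N/2}\chi_w(x)$ for some word $w$. In all cases its modulus is at most $2^{N/2}$. Moreover,
\[
\E(1+\theta^2)^{N/2}\le e^{\nu\theta^2/2}=e^{m/16},\qquad
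\E\,2^{N/2}\ind_{N>t}\le2^{-t}\,\E\,2^{3N/2}\le e^{-t/3}.
\]
The difference is therefore at most $e^{m/16-m/3}+2e^{-t/3}\le3e^{-m/4}$.
\end{proof}

In the rest of this proof, $s=|S|$. If $\cb=\mathbf0$, take $H=0$. Otherwise let $U$ be the span of the code points, $\Pi$ the orthogonal projection on $U$, and $u_1,\dots,u_q$ an orthonormal basis of $U$, with $q\le k$. Let $\zeta_1,\dots,\zeta_q$ be independent with density
\[
\frac3{8\pi}\Big(\frac{\sin(z/4)}{z/4}\Big)^4 .
\]
This law is symmetric, has variance $12$, and its characteristic function vanishes outside $[-1,1]$. Set $H=(\sqrt{ks}/L)\sum_l\zeta_lu_l$, so that $\E\|H\|^2\le12k^2s/L^2\le s$.

Let $\psi_P$ and $\psi_Q$ be the densities on $U$ of $\Pi X-H$, where $X$ is independent of $H$ with law $P$ or $Q$. Their Fourier transforms vanish outside the box $|\ip\xi{u_l}|\le L/\sqrt{ks}$, $l\le q$. A vector $\xi\in U$ in this box is supported in $S$ and has $\|\xi\|\le L/\sqrt s$, so $\|\xi\|_1\le L$. Lemma \ref{lem:poisson} and Fourier inversion give
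\[
\|\psi_P-\psi_Q\|_\infty\le L^{-3k-4}\Big(\frac{L}{\pi\sqrt{ks}}\Big)^q .
\]
We have $g(\cb,x)=g(\cb,\Pi x)$ and $|g(\cb,y)|\le s+2\sqrt s\|y\|$. The ball $\|y\|\le L^2\sqrt s$ of $U$ has volume at most $(2L^2\sqrt s)^q$, and $|g|\le3L^2s$ on it. Outside this ball, $|g(\cb,y)|\le3\|y\|^2/L^2$. Both densities have second moment at most $2s$. Hence
\[
\Big|\int_Ug(\cb,y)(\psi_P-\psi_Q)(y)\,dy\Big|\le3L^2s\,L^{-3k-4}L^{3k}+\frac{12s}{L^2}=\frac{15s}{L^2}.
\]
Since $g(\cb,\cdot)$ is convex, $\E\,Qg(\cb,\cdot-H)\ge G_Q(\cb)$. Now \eqref{eq:shift} yields
\[
\E G_P(\cb+H)\ge G_Q(\cb)-(15+12k^2)s/L^2\ge G_Q(\cb)-\varepsilon_0s .
\]
For the last statement, note that $\cb+H$ is supported in $S$. Taking $\cb$ optimal for $Q$ on $S$ gives $G_P(S)\ge G_Q(S)-\varepsilon_0s$, and the roles of $P$ and $Q$ can be exchanged.

\subsection{Proof of Theorem \ref{thm:main}}

Let $\tau=e^{-m/3}/(4t)$ and $\eta=t^{-2}$. Note that $k\eta\le\varepsilon_0$. By Hoeffding's inequality, the probability that $|(P_n-P)\chi_w|>\tau$ for some word is at most $8(2d)^te^{-n\tau^2/4}$. Since $e^{m/3}\ge t^{20}$, we have $n\tau^2/4\ge(t+4)\log(2d)$, and this probability is at most $1/(2d)$. By \eqref{eq:dev} with $x=\log(2d)$, we also have $\Delta_n\le C\varepsilon_0s$ outside an event of probability $1/(2d)$. We work outside these two events. The algorithm has three steps.

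\medskip\noindent\emph{Step 1: merging variables.}
Compute $a_w=P_n\chi_w$ for all words, and start from the partition of $\{1,\dots,d\}$ into singletons. For a class $B$, let $w_B$ be the subword of $w$ formed by the variables in $B$. Let $j(w)$ be the number of classes met by $w$. Call a nonempty word \emph{violating} if
\[
\Big|a_w-\prod_Ba_{w_B}\Big|>3\tau\,(j(w)-1).
\]
A violating word has $j(w)\ge2$. As long as there is one, choose one with $j(w)$ minimal and merge the classes that it meets. This stops after fewer than $d$ rounds.

We claim that every class remains inside $S^*$ or inside its complement. Suppose that this holds before some round, and that the chosen word $w$ meets both sets. Let $w'$ and $w''$ be the two corresponding subwords. By independence $P\chi_w=P\chi_{w'}\,P\chi_{w''}$, so $|a_w-a_{w'}a_{w''}|\le3\tau$. We have $j(w')+j(w'')=j(w)$, and by minimality neither subword is violating. All factors have modulus at most one, so
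\[
\Big|a_w-\prod_Ba_{w_B}\Big|\le3\tau+3\tau(j(w')-1)+3\tau(j(w'')-1)=3\tau(j(w)-1).
\]
This contradiction proves the claim.

Thus $S^*$ is a union of final classes. Let $Q$ be the product of the marginals of $P_n$ on the final classes. Then $Q\chi_w=\prod_Ba_{w_B}$, and $|P_n\chi_w-Q\chi_w|\le3t\tau\le e^{-m/3}$. By Proposition \ref{prop:compare},
\begin{equation}\label{eq:PQ}
|G_{P_n}(S)-G_Q(S)|\le\varepsilon_0|S|\qquad\text{for every }S.
\end{equation}

\medskip\noindent\emph{Step 2: keeping a bounded number of classes.}
Let $\bar x$ be the sample mean. For each class with $|B|\le s$, diagonalize the empirical covariance matrix of $X_B$, and retain the eigenvectors whose eigenvalue is at least $\eta s$. Their number satisfies $q_B\le|B|/(\eta s)$. Let $Y_B\in\R^{q_B}$ be the vector of coordinates of $(X_B-\bar x_B)/\sqrt s$ along these eigenvectors, with $X\sim P_n$. Then $\|Y_B\|^2\le4|B|/s$. Call $B$ \emph{active} if $q_B\ge1$.

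Sort the active classes into $f(t)$ types, in such a way that for two classes of the same type:
\begin{itemize}
\item the dimensions $q_B$ are equal;
\item the values of $|B|/s$ differ by at most $\eta^2$, and so do the values of $\|\bar x_B\|^2/s$;
\item the two vectors $Y_B$ can be coupled at expected distance at most $\eta^2$.
\end{itemize}
This is possible because $Y_B$ lies in a ball of radius $2$ and of dimension at most $t^2$. It suffices to round the two numbers, to round $Y_B$ to a grid, and to round the probabilities of the grid points, with precisions depending only on $t$. Keep $1/\eta$ classes of each type, or all of them if there are fewer. The union $D$ of the kept classes satisfies $|D|\le f(t)s$.

The set $S^*$ contains at most $1/\eta$ active classes. Map them injectively to kept classes of the same types, and let $S_1\subset D$ be the union of the images. Let $S_0$ be the union of the inactive classes in $S^*$. These two sets are disjoint, and $|S_0|+|S_1|\le(1+\eta)s$. We show that
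\begin{equation}\label{eq:swap}
G_Q(S^*)\le\|\bar x_{S_0}\|^2+G_Q(S_1)+(k+7)\eta s .
\end{equation}
For a random vector $Y$, write $G(Y)=\max_\cb\E g(\cb,Y)=\max_J\E\|\E[Y|J]\|^2$. Then $G(Y)=\|\E Y\|^2+G(Y-\E Y)$. Let $Y$ be the concatenation of independent copies of the $Y_B$ for the active classes in $S^*$, and define $Y'$ in the same way from their images.

Under $Q$, the covariance matrix of $X_{S^*}$ is block diagonal. The component $T$ of $X_{S^*}-\bar x_{S^*}$ orthogonal to the retained eigenvectors therefore has variance at most $\eta s$ in every direction. For any labeling, the conditional means of $T$ span at most $k$ dimensions. Projecting on their span and using Jensen's inequality gives $\E\|\E[T|J]\|^2\le k\eta s$. Consequently,
\[
G_Q(S^*)\le\|\bar x_{S^*}\|^2+sG(Y)+k\eta s,\qquad G_Q(S_1)\ge\|\bar x_{S_1}\|^2+sG(Y').
\]
The vectors $Y$ and $Y'$ can be coupled with $\E\|Y-Y'\|\le\eta$. An optimal codebook for $Y$ may be taken in the ball of radius $2$, so $G(Y)\le G(Y')+6\eta$. Finally, $\|\bar x_{S^*}\|^2\le\|\bar x_{S_0}\|^2+\|\bar x_{S_1}\|^2+\eta s$. This proves \eqref{eq:swap}. Together with \eqref{eq:PQ}, it gives
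\begin{equation}\label{eq:swap2}
G_{P_n}(S^*)\le\|\bar x_{S_0}\|^2+G_{P_n}(S_1)+C\varepsilon_0s .
\end{equation}

\medskip\noindent\emph{Step 3: enumerating labelings.}
If $D$ is empty, use only the constant labeling. Otherwise we reduce the dimension by principal components, as in \cite{DFKVV}. Let $V\subset\R^D$ be spanned by the eigenvectors of $P_nx_Dx_D^\top$ with eigenvalue at least $\eta^2s$, so that $\dim V\le f(t)$. The ball of radius $2\sqrt s$ in $V$ has a net of mesh $\eta s/\sqrt{|D|}$ with $f(t)$ points. Consider the $f(k,t)$ labelings
\[
J(x)=\argmax_{j\le k}\big(2\ip{v_j}{x_D}-\beta_j\big),
\]
where each $v_j$ is in the net and each $\beta_j\in[0,2s]$ is a multiple of $\eta s$. Perform a sparse Lloyd step from each of them, on all $d$ variables. Return the output $\hat\cb$ with the largest empirical gain.

Let $\cb$ attain $G_{P_n}(S_1)$, with $\|c_j\|^2\le2s$. Choose $v_j$ nearest to the projection of $c_j$ on $V$, and $\beta_j$ nearest to $\|c_j\|^2$. The $j$-th score then differs from $g_j$ by at most $(2\sqrt2+2+1)\eta s\le6\eta s$ in $L^1(P_n)$. For the resulting labeling, $P_ng_J\ge G_{P_n}(S_1)-12k\eta s$. This inequality is trivial if $D$ is empty. Now use \eqref{eq:bcss} on $S_1$, and $\hat b_p(J)\ge(\bar x^{(p)})^2$ on $S_0$. Discarding at most $\eta s$ variables, we see that the sum of the $s$ largest $\hat b_p(J)$ is at least
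\[
\|\bar x_{S_0}\|^2+G_{P_n}(S_1)-(12k+1)\eta s .
\]
By \eqref{eq:swap2}, $G_{P_n}(\hat\cb)\ge G_{P_n}(S^*)-C\varepsilon_0s$. Hence $R(\hat\cb)-R^*(S^*)\le C\varepsilon_0s+2\Delta_n$, which is the announced bound.

Step 1 takes $f(t)(n+d)d^t$ operations. Steps 2 and 3 take at most $f(k,t)nd^3$ operations.

\subsection{Proof of Theorem \ref{thm:seeds}}

Let $\cb$ maximize $G_{P_n}$ among the $s$-sparse codebooks, with code points in the cube. By \eqref{eq:bcss} and \eqref{eq:dev}, it suffices to find $J\in\mathcal J_t$ with $P_ng_J\ge G_{P_n}(\cb)-27k^2s/t$. We may assume that $\cb\ne\mathbf0$.

Let $\Pi$ be the orthogonal projection on the span of the code points, and let $a=\sum_p\|\Pi e_p\|$. At most $s$ terms are nonzero and their squares sum to at most $k$, so $a\le\sqrt{ks}$. Draw $p_1,\dots,p_t$ independently with probabilities $\|\Pi e_p\|/a$, and set
\[
V_l(x)=a\,x^{(p_l)}\frac{\Pi e_{p_l}}{\|\Pi e_{p_l}\|},\qquad T(x)=\frac1t\sum_{l\le t}V_l(x)-\Pi x .
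\]
Then $\|V_l(x)\|\le a$ and $\E T(x)=0$. The function $g_j(x+T(x))/s$ has the form of the scores that define $\mathcal J_t$, with $|\alpha_{jl}|\le\sqrt k$ and $\beta_j\in[0,1]$. Rounding these coefficients changes it by at most $3/(2t)$. We obtain a random $J\in\mathcal J_t$ such that $g_J(x+T)\ge g(\cb,x+T)-3s/t$ for all $x$ in the cube. Each $g_j$ is affine, so
\begin{equation}\label{eq:affine}
g_J(x)=2g_J(x+T)-g_J(x+2T)\ge2g(\cb,x+T)-g(\cb,x+2T)-6s/t .
\end{equation}
By convexity, $\E g(\cb,x+T)\ge g(\cb,x)$.

To bound the second term, we replace $T(x)$ by a vector whose law does not depend on $x$. Write $Y\preceq Y'$ if $\E F(Y)\le\E F(Y')$ for every convex Lipschitz function $F$. Let $V_l'$ be an independent copy of $V_l$, $\sigma$ an independent random sign, and $\zeta$ an independent standard Gaussian variable. Then
\[
V_l-\E V_l\preceq\sigma(V_l-V_l')\preceq\sqrt{\pi/2}\,\zeta\,(V_l-V_l')\preceq\mathcal N(0,2\pi a^2\Pi).
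\]
The first two relations follow from Jensen's inequality and symmetry. For the third, given $V_l-V_l'$ the left side is Gaussian with covariance at most $2\pi a^2\Pi$. The relation $\preceq$ is preserved by independent sums. Thus $2T(x)\preceq H$, where $H\sim\mathcal N(0,8\pi a^2\Pi/t)$ and $\E\|H\|^2\le8\pi k^2s/t$.

The codebook $\cb-H$ is $s$-sparse. By \eqref{eq:shift} and the optimality of $\cb$,
\[
\E\,P_ng(\cb,\cdot+H)=\E G_{P_n}(\cb-H)+\E\|H\|^2\le G_{P_n}(\cb)+8\pi k^2s/t .
\]
Integrating \eqref{eq:affine} gives $\E\,P_ng_J\ge G_{P_n}(\cb)-(8\pi k^2+6)s/t$. Since $8\pi k^2+6\le27k^2$, some realization of $J$ has the required property.

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection*{The noise}

Let $\kappa\in(0,1/16]$, to be chosen as an absolute constant. Put $\gamma=\kappa^{3/4}$ and $q=\lceil\kappa^{-2}\rceil$. Let $U_0,\dots,U_q$ be uniform on $[-\sqrt3,\sqrt3]$, and let $B$ be uniform on the two points $1-\kappa\pm\gamma$, all independent. The variable
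\[
\sqrt\kappa\,U_0+\sqrt{B/q}\,(U_1+\dots+U_q)
\]
is symmetric, has variance one, and is bounded by a number $M\ge1$ depending only on $\kappa$. Its characteristic function $\phi$ vanishes at $\omega_0=\pi/\sqrt{3\kappa}$. Let $\mu_0$ be the law of a vector $Z\in\R^N$ whose coordinates are independent copies of this variable. Denote its expectation by $\E_0$ and its characteristic function by $\phi_0$, and write $Z_v=\ip vZ$. Set $\Psi(x)=(1+x^2/16)^{-4}$ and $h(y)=\E|\zeta-y|$, where $\zeta$ is standard Gaussian.

\begin{lem}\label{lem:noise}
For every unit vector $v$ and all real $x,y$, the following hold, with $C$ independent of $\kappa$ and $N$.
\begin{itemize}
\item[i)] $|\phi_0(xv)|\le\Psi(x)$ and $|\phi_0(xv)-e^{-x^2/2}|\le C\gamma(1+x^2)^{-2}$. Also $\E_0Z_v^4\le4$ and $\E_0Z_v^6\le C$.
\item[ii)] $\big|\E_0|Z_v-y|-h(y)\big|\le C\gamma^2\|v\|_4^4$.
\item[iii)] If $\kappa$ is below an absolute constant and $|y|\le1/2$, then $\E_0|Z_v-y|\le h(y)$.
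\item[iv)] $h(y)\le\sqrt{2/\pi}\,(1+y^2/2)$ and $h(y)^2-y^2\le2/\pi-\min(y^2,1)/12$.
\end{itemize}
\end{lem}

The proof is in the Appendix. The term $U_0$ produces the zero of $\phi$. The random scale $B$ produces iii), which has no error term.

\subsubsection*{The planted distribution}

Let $A\subset\{1,\dots,N\}$ have even size $r$, and let $u=u_A=\ind_A/\sqrt r$. For $K>0$, put $\rho=\phi(K/\sqrt r)^r=\E_0\cos(KZ_u)$ and define
\[
\frac{d\mu_A}{d\mu_0}=\frac{1-\cos(KZ_u)}{1-\rho}.
\]
We write $\E_A$ for its expectation, and $\lambda=\E_A|Z_u|$. The law $\mu_A$ is symmetric, and under it the coordinates in $A$ are independent of the others.

\begin{prop}\label{prop:planted}
There are absolute constants $\kappa$, $K_0\ge1$ and $a\in(0,1/4]$ such that the following holds whenever $K_0\le K\le\omega_0\sqrt r$. The unique optimal two-point codebook of $\mu_A$ is $\{\lambda u,-\lambda u\}$, and its gain is $\lambda^2\ge1/2$. Every two-point codebook with gain at least $\lambda^2-a/K^2$ satisfies
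\begin{equation}\label{eq:align}
|\ip{c_1-c_2}{u}|\ge0.9\,\|c_1-c_2\|>0 .
\end{equation}
Moreover $|\rho|\le1/2$, and $\mu_A(|Z_u|\le x)\le CK^2x^3$ for all $x>0$.
\end{prop}

\begin{proof}
In this proof, $C$ does not depend on $\kappa$, and $o(1)$ denotes a quantity bounded in absolute value by $C(\sqrt\kappa+1/K)$. Since $|\rho|\le\Psi(K)\le CK^{-8}$, we may assume $|\rho|\le1/2$. Then
\begin{equation}\label{eq:density}
d\mu_A/d\mu_0\le\min(4,K^2Z_u^2).
\end{equation}
By Lemma \ref{lem:noise} i) and Fourier inversion, for every unit vector $v$ the density of $Z_v$ under $\mu_0$ is bounded by $C$. This proves the last statement.

Write a codebook as $z\pm bv$, with $\|v\|=1$ and $b\ge0$, and let $y=\ip vz$. As $\mu_A$ is centered, the gain is $2b\,\E_A|Z_v-y|-b^2-\|z\|^2$. It is at most
\[
F(v,y)=(\E_A|Z_v-y|)^2-y^2,
\]
with equality exactly when $z=yv$ and $b=\E_A|Z_v-y|$. Write $v=\alpha u+\beta w$, where $w$ is a unit vector orthogonal to $u$ and $\beta\ge0$. We may assume that $\alpha\ge0$.

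\medskip\noindent\emph{Global estimate.}
Suppose first that $|y|\ge12$. Then $\E_A|Z_v-y|=|y|+2\E_A(Z_v-|y|)_+\le|y|+32/|y|^3$, so $F(v,y)\le1/2$.

Now let $|y|\le12$, and put $I=-\E_0[|Z_v-y|\cos(KZ_u)]$, so that $(1-\rho)\E_A|Z_v-y|=\E_0|Z_v-y|+I$. We insert the formula
\begin{equation}\label{eq:abs}
|z|=\frac1\pi\int_\R\frac{1-\cos(xz)}{x^2}\,dx .
\end{equation}
The range $|x|\le K^{-3}$ contributes $O(K^{-3})$. By the symmetry of $\mu_0$,
\[
I=\frac1\pi\int_{|x|>K^{-3}}\frac{\cos(xy)\,\phi_0(xv-Ku)-\rho}{x^2}\,dx+O(K^{-3}).
\]
We have $\|xv-Ku\|^2=(x-\alpha K)^2+K^2\beta^2$ and $\|xv-Ku\|\ge\big||x|-K\big|$. For $|x|\le K/2$ it follows that $|\phi_0(xv-Ku)|\le CK^{-8}$. This range and the term $\rho$ therefore contribute $O(K^{-5})$. For $|x|\ge K/2$ we have $|x^{-2}-K^{-2}|\le6K^{-3}\|xv-Ku\|$, and $\int\|xv-Ku\|\Psi(\|xv-Ku\|)\,dx\le C$. Hence
\[
I=\frac1{\pi K^2}\int_\R\cos(xy)\,\phi_0(xv-Ku)\,dx+O(K^{-3}).
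\]
Replacing $\phi_0$ by the Gaussian characteristic function changes the integral by at most $C\gamma$. We conclude that
\begin{equation}\label{eq:profile}
\E_A|Z_v-y|=\E_0|Z_v-y|+\frac{\sqrt{2/\pi}}{K^2}\Big(e^{-(K^2\beta^2+y^2)/2}\cos(\alpha Ky)+o(1)\Big).
\end{equation}

For $v=u$, the error in Lemma \ref{lem:noise} ii) is $C\gamma^2/r\le C\gamma^2\omega_0^2/K^2\le C\sqrt\kappa/K^2$. Thus
\begin{equation}\label{eq:top}
\lambda^2=F(u,0)=\frac2\pi+\frac4{\pi K^2}\,(1+o(1)).
\end{equation}
For $|y|\le1/2$ we use parts iii) and iv) of the lemma. Since $h(y)e^{-y^2/2}\le\sqrt{2/\pi}$,
\begin{equation}\label{eq:rest}
F(v,y)\le\frac2\pi-\frac{y^2}{12}+\frac4{\pi K^2}\Big(e^{-K^2\beta^2/2}+o(1)\Big).
\end{equation}
For $1/2\le|y|\le12$, parts ii) and iv) give $F(v,y)\le2/\pi-1/48+o(1)$.

Compare these bounds with \eqref{eq:top}. For any $\delta\in(0,1/4]$ we can choose $\kappa$ small, $K_0$ large and $a>0$, depending only on $\delta$, such that $1/2\le\lambda^2\le1$ and
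\begin{equation}\label{eq:outside}
F(v,y)<\lambda^2-a/K^2\qquad\text{whenever }\max(\beta,|y|)>\delta/K .
\end{equation}
This implies \eqref{eq:align}, because $\beta\le1/4$ gives $\alpha\ge0.9$, and a codebook with $c_1=c_2$ has gain at most zero.

\medskip\noindent\emph{Local estimate.}
Let $\max(\beta,|y|)\le\delta/K$, and put $T=\beta Z_w-y$. Since $\alpha\ge1/2$,
\[
|\alpha Z_u+T|\le\sgn(Z_u)(\alpha Z_u+T)+2|T|\ind_{|Z_u|\le2|T|}.
\]
The coordinates in $A$ are exchangeable, and the others are centered and independent of them. So $\E_A[\sgn(Z_u)Z]$ is proportional to $u$. As $\E_A\sgn(Z_u)=0$, it follows that $\E_A[\sgn(Z_u)T]=0$. By \eqref{eq:density},
\[
\E_A|Z_v-y|\le\alpha\lambda+8K^2\,\E_0\big[|T|^3\ind_{|Z_u|\le2|T|}\big].
\]
Split $\{1,\dots,N\}$ into two sets, each containing half of $A$. Write $T=T_1+T_2$ accordingly, with the constant $-y$ in $T_1$. Then
\[
|T|^3\ind_{|Z_u|\le2|T|}\le8\sum_{l=1,2}|T_l|^3\ind_{|Z_u|\le4|T_l|}.
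\]
Under $\mu_0$, given the coordinates in the $l$-th set, $Z_u$ has a density bounded by $C$, thanks to the other half of $A$. The expectation of the right side is thus at most $C\,\E_0(T_1^4+T_2^4)\le C(\beta^2+y^2)^2$. Therefore
\[
F(v,y)\le\alpha^2\lambda^2-y^2+CK^2(\beta^2+y^2)^2\le\lambda^2-\big(\tfrac12-2C\delta^2\big)(\beta^2+y^2).
\]
Here $C$ does not depend on $\kappa$ or $\delta$. We first fix $\delta$ with $2C\delta^2\le1/4$, and then choose $\kappa$, $K_0$ and $a$ as in \eqref{eq:outside}. The only maximizer of $F$ with $\alpha\ge0$ is then $(u,0)$.
\end{proof}

From now on $\kappa$, $M$, $\omega_0$, $K_0$ and $a$ are absolute constants.

\subsubsection*{Choice of the parameters}

Let $r=r_kt$, where $r_k\ge16$ is a large even integer depending only on $k$, with $\omega_0^2r_k\ge K_0^2$. The bound $|\phi|\le\Psi$ gives an absolute $a_1>0$ with $|\phi(\omega)|\le e^{-a_1\omega^2}$ on $[0,\omega_0]$. Set
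\[
K^2=\min\Big\{\omega_0^2r,\ \max\big(K_0^2,\ a_1^{-1}\log(16/\tau^2)\big)\Big\}.
\]
If $K^2=\omega_0^2r$, then $\rho=0$. Otherwise $|\rho|\le e^{-a_1K^2}$. In both cases Proposition \ref{prop:planted} applies, and
\begin{equation}\label{eq:K}
|\rho|\le\tau^2/16,\qquad K^2\le C_k\min\{t,\log(1/\tau)\}.
\end{equation}
Take $C_k\ge kr_k$, and set $b=\lfloor s/(kr)\rfloor\ge s/(2kr)$ and $N=\lfloor(d-s)/b\rfloor\ge d/(2b)$. Then $4r/N\le8s/d\le d^{-1/2}$. A uniform $r$-subset of $\{1,\dots,N\}$ meets a given one in at least $r/2$ points with probability at most $2^r(r/N)^{r/2}\le d^{-r/4}$. A greedy choice therefore gives a family $\mathcal A$ of at least $d^{4t}$ sets of size $r$, with pairwise intersections of size less than $r/2$.

For distinct $A,A'\in\mathcal A$ and a unit vector $v$, we have $\ip v{u_A}^2+\ip v{u_{A'}}^2\le3/2<2(0.9)^2$. So a given pair of points satisfies \eqref{eq:align} for at most one $A\in\mathcal A$.

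\subsubsection*{From two to $k$ code points}

For $k=2$, let $\tilde\mu_A=\mu_A$, and call $\{\pm\lambda u_A\}$ the reference codebook. For $k\ge3$, let $z_1,\dots,z_{k-1}\in\R^{(k-1)r}$ be the indicator vectors of disjoint sets of size $r$. Let $\tilde\mu_A$ be the law of $(Z,W)$, where $Z\sim\mu_A$ and $W$ is independent and uniform on the $z_i$. The reference codebook consists of $(\pm\lambda u_A,z_1)$ and of $(0,z_i)$ for $i\ge2$. Define $\tilde\mu_0$ in the same way from $\mu_0$.

Call a $k$-point codebook \emph{good for $A$} if its distortion under $\tilde\mu_A$ exceeds that of the reference codebook by less than $a/(2kK^2)$. We claim that, for $r_k$ large enough,
\begin{equation}\label{eq:few}
\text{a codebook is good for at most $k^2$ sets }A\in\mathcal A .
\end{equation}
For $k=2$ this follows from \eqref{eq:align}. Let $k\ge3$, and let the code points $(c_j,c_j')$ be good for $A$. The distortion equals $\E_A\|Z\|^2-(k-1)^{-1}\sum_i\Gamma_i$, where
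\[
\Gamma_i=\E_A\max_{j\le k}\big(g_j(Z)-\|z_i-c'_j\|^2\big),\qquad g_j(Z)=2\ip{c_j}Z-\|c_j\|^2 .
\]
For the reference codebook this sum is at least $\lambda^2$. So here $\sum_i\Gamma_i\ge\lambda^2-a/(2K^2)$.

The sets $I_i=\{j:\|z_i-c_j'\|^2<r/2\}$ are disjoint. We have $g_j(Z)\le Z_{v_j}^2$, where $v_j$ is a unit vector along $c_j$. Also $\E_AZ_v^2\le4$ and $\E_AZ_v^6\le C$ for every unit vector $v$. Hence $\E_A(g_j-r/4)_+\le C/r^2$, and
\[
\Gamma_i\le\Gamma_i'+Ck/r^2,\qquad\text{where}\quad\Gamma_i'=\E_A\max\Big(-\frac r4,\ \max_{j\in I_i}g_j\Big)\le4k .
\]
If some $I_i$ were empty, then $\Gamma_i'=-r/4$, and $\sum_i\Gamma_i$ would be negative for large $r_k$. So every $I_i$ is a singleton, except at most one, which is a pair.

If some $j\in I_i$ has $\|c_j\|^2\le r/8$, then $\E_A(-r/4-g_j)_+\le C\|c_j\|^6/r^5\le C/r^2$. Otherwise $\E_A(g_j)_+\le C/\|c_j\|^4\le C/r^2$ for every $j\in I_i$. In both cases,
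\[
\Gamma_i'\le\max\Big(0,\ \E_A\max_{j\in I_i}g_j\Big)+C/r^2 .
\]
For a singleton, $\E_Ag_j\le0$. As $K^2\le\omega_0^2r$, the total error $Ck^2/r^2$ is at most $a/(2K^2)$ for large $r_k$. Therefore some $I_i$ is a pair, and the two corresponding points $c_j$ have gain at least $\lambda^2-a/K^2$ under $\mu_A$. They satisfy \eqref{eq:align}, which proves \eqref{eq:few}.

\subsubsection*{Embedding and counting queries}

Map the space of $\tilde\mu_A$ into $\R^d$ as follows: divide each coordinate by $M$, repeat it $b$ times, and complete with zeros. Let $P_A$ and $P_0$ be the images of $\tilde\mu_A$ and $\tilde\mu_0$. They are supported in $[-1,1]^d$. Let $S^*$ consist of the copies of the coordinates in $A$ and, if $k\ge3$, of those of $W$. Then $|S^*|\le krb\le s$, and Assumption \ref{ass:ind} holds.

The map is an isometry multiplied by $\sqrt b/M$. Projecting the code points on its range does not increase the distortion. If the projection of $\hat\cb$ is not the image of a codebook that is good for $A$, then by \eqref{eq:K}, under $P_A$,
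\begin{equation}\label{eq:loss}
R(\hat\cb)-R^*(S^*)\ge\frac b{M^2}\cdot\frac a{2kK^2}\ge\frac s{C_k\,t\min\{t,\log(1/\tau)\}} .
\end{equation}
For $k=2$, an optimal codebook of $P_A$ must project on the image of $\{\pm\lambda u_A\}$. Both cells have positive mass, so a component outside the range would strictly increase the distortion. The statements on uniqueness, support and margin thus follow from Proposition \ref{prop:planted}.

Let $D_A=dP_A/dP_0-1$, and $\omega=K/\sqrt r$. In $L^2(P_0)$ we have $\|D_A\|^2\le4$. For distinct $A,A'\in\mathcal A$,
\[
\E_0[\cos(KZ_{u_A})\cos(KZ_{u_{A'}})]=\tfrac12\,\phi(\omega)^{|A\triangle A'|}\big(1+\phi(2\omega)^{|A\cap A'|}\big).
\]
This is at most $|\rho|$ in absolute value, because $|A\triangle A'|\ge r$. Hence $|\ip{D_A}{D_{A'}}|\le8|\rho|\le\tau^2/2$. Suppose that a query $\psi$ satisfies $|P_A\psi-P_0\psi|=|\ip\psi{D_A}|>\tau$ for $n_\psi$ sets $A$. Summing with the appropriate signs and using the Cauchy--Schwarz inequality gives $n_\psi^2\tau^2\le4n_\psi+n_\psi^2\tau^2/2$. So $n_\psi\le8/\tau^2\le8d^{2t}$.

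Under $P_A$, answer $P_0\psi$ whenever this is admissible, and $P_A\psi$ otherwise. Fix the internal randomness of the procedure. For all but at most $8d^{3t}$ sets $A$, the run coincides with the one in which every answer is $P_0\psi$. The output of that run is good for at most $k^2$ sets. Thus \eqref{eq:loss} fails for a fraction at most $(8d^{3t}+k^2)/d^{4t}\le1/2$ of $\mathcal A$. Averaging over the internal randomness gives a set $A$ for which \eqref{eq:loss} holds with probability at least $1/2$.

\subsection{Proof of Theorem \ref{thm:minimax}}

The lower bound follows from Theorem \ref{thm:lower}, since $\ell_s(\hat\cb)\ge R(\hat\cb)-R^*(S^*)$.

For the upper bound, let $t'=\lfloor t/2\rfloor$ and $m=\min\{t',\log(1/\tau)\}$. The pair $(t',m)$ satisfies \eqref{eq:tm} if $C_k$ is large enough. Query the real and imaginary parts of all the corresponding functions $\chi_w$. This takes at most $4(2d)^{t'}\le d^t$ queries. Choose any distribution $Q$ on the cube for which the answers are admissible. There is one, namely $P$. Then $|P\chi_w-Q\chi_w|\le3\tau\le e^{-m/3}$ for all $w$.

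Let $\cb$ be a best $s$-sparse codebook for $Q$, with code points in the cube, and return the $s$-sparse codebook $\hat\cb=\cb+H$. By Proposition \ref{prop:compare}, with $\varepsilon_0=2^{10}k^2/(t'm)$,
\[
\E G_P(\hat\cb)\ge\max_{|S|\le s}G_Q(S)-\varepsilon_0s\ge\max_{|S|\le s}G_P(S)-2\varepsilon_0s .
\]
Since $\ell_s(\hat\cb)\ge0$, the result follows.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:noise}}

Let $\psi(x)=\sin(\sqrt3x)/(\sqrt3x)$ be the characteristic function of $U_0$. Both $|\psi(x)|$ and $e^{-x^2/2}$ are at most $(1+x^2)^{-1/2}$. For $\psi$ this is immediate if $x^2\ge1/2$, and otherwise it follows from $0\le\sin(z)/z\le e^{-z^2/6}$ on $[0,\pi]$. Since $\E U_0^4=9/5$, Taylor's formula gives $|\psi(x)-e^{-x^2/2}|\le x^4/5$.

Condition on the scales $B_1,\dots,B_N$ of the coordinates, and denote the conditional expectation by $\E'$. Then $Z_v=\sum_la_lU_l'$, with independent uniform variables $U_l'$, where
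\[
a_l^2\le\frac1{16},\qquad\sum_la_l^4\le5\kappa^2\|v\|_4^4,\qquad V:=\sum_la_l^2\in[1-\gamma,1+\gamma]\subset\Big[\frac78,\frac98\Big].
\]
Moreover $\E V=1$ and $\E(V-1)^2=\gamma^2\|v\|_4^4$.

By Bernoulli's inequality, $1+a_l^2x^2\ge(1+x^2/16)^{16a_l^2}$. So the product of the factors $(1+a_l^2x^2)^{-1/2}$ is at most $\Psi(x)$, even if one factor is omitted. Replacing the factors $\psi(a_lx)$ by Gaussian ones, one at a time, gives
\begin{equation}\label{eq:tele}
|\E'e^{ixZ_v}|\le\Psi(x),\qquad|\E'e^{ixZ_v}-e^{-Vx^2/2}|\le\kappa^2\|v\|_4^4\,x^4\Psi(x).
\end{equation}
Since $|e^{-Vx^2/2}-e^{-x^2/2}|\le\gamma x^2e^{-x^2/4}$, this proves the first two bounds in i). The even moments of $U_0$ are at most those of $\zeta$. Hence the conditional even moments of $Z_v$ are at most those of $\sqrt V\zeta$, which completes i).

Let $h(V,y)=\E'|\sqrt V\zeta-y|$. By \eqref{eq:abs} and \eqref{eq:tele},
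\begin{equation}\label{eq:cond}
\big|\E'|Z_v-y|-h(V,y)\big|\le C\kappa^2\|v\|_4^4 .
\end{equation}
With $\varphi$ the standard Gaussian density,
\[
\partial_V^2h(V,y)=\tfrac12V^{-5/2}(y^2-V)\,\varphi(y/\sqrt V).
\]
For $V\in[7/8,9/8]$ this is bounded uniformly in $y$. A second order expansion at $V=1$, together with \eqref{eq:cond} and $\kappa\le\gamma$, gives ii). If $|y|\le1/2$, this derivative is at most $-2a_2$, for an absolute constant $a_2>0$. Then
\[
\E_0|Z_v-y|\le h(y)+(C\kappa^2-a_2\kappa^{3/2})\|v\|_4^4,
\]
which gives iii) for small $\kappa$.

For iv), the first bound follows from $h(0)=\sqrt{2/\pi}$, $h'(0)=0$ and $h''=2\varphi\le\sqrt{2/\pi}$. For $|y|\le1$ it yields
\[
h(y)^2-y^2\le\frac2\pi-y^2\Big(1-\frac5{2\pi}\Big)\le\frac2\pi-\frac{y^2}5 .
\]
For $|y|\ge1$, write $h(y)=|y|+2e(y)$. The usual lower bound on the Gaussian tail gives $e(y)=\E(\zeta-|y|)_+\le\varphi(y)/(1+y^2)$. Hence
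\[
h(y)^2-y^2=4|y|e(y)+4e(y)^2\le2\varphi(1)+\varphi(1)^2<0.543<\frac2\pi-\frac1{12}.
\]

\end{document}
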